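# A memoryless method that tests only the constraint violation for nonlinear equality constrained optimization

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** Globally convergent methods for equality constrained optimization normally carry a penalty parameter, a filter, a funnel or a step-size sequence from one iteration to the next. We show that none of these is needed when the starting point is infeasible. In our first-order method each iterate is a fixed function of the previous one, and the objective function is never evaluated. A step is accepted if it reduces the $\ell_2$ norm of the constraints by neither too little nor too much.

We assume that the first derivatives are bounded and Lipschitz continuous, and that the objective is bounded on the initial level set of the constraint violation. Without any constraint qualification, the method finds an $\epsilon$-approximate Karush-Kuhn-Tucker, Fritz-John or infeasible stationary point in $O(\epsilon^{-2}/\max\{\eta,\epsilon\})$ evaluations. Here $\eta\in[0,1]$ is a lower bound on the slope of the violation, and the method uses neither $\eta$ nor $\epsilon$. For this stopping test, no deterministic first-order method has a dimension-free bound of better order in $\epsilon$ and $\eta$.

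A variant that uses Lipschitz continuous second derivatives keeps the bound up to a squared logarithm. It converges Q-quadratically if its iterates are bounded and two local error bound conditions hold at their accumulation points. These conditions allow Jacobians of varying rank and nonisolated solutions.

**Key words:** equality constrained optimization, penalty function, filter, memoryless iteration, evaluation complexity, global and local convergence.

---

## 1. Introduction

We study the problem

$$\min\ f(x) \tag{1.1}$$

$$\text{s.t. } h(x)=0, \tag{1.2}$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ have locally Lipschitz first derivatives. Write $g=\nabla f$, $A=[\nabla h_1\ \dots\ \nabla h_m]$, and

$$v(x)=\|h(x)\|,\qquad \pi(x)=\min_\lambda\|g(x)+A(x)\lambda\|.$$

An iterative method for (1.1)–(1.2) has to weigh progress in $f$ against progress in $v$. Classical sequential quadratic programming (SQP) does this with a penalty parameter. The parameter is difficult to choose, and letting it decrease can cause cycling [6]. Fletcher and Leyffer [9] replaced it by a filter. Gould and Toint [10] replaced the filter by a funnel, that is, a decreasing upper bound on $v$; see also [2, 13].

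Liu and Yuan [15] gave a line search method of the latter kind that needs no restoration phase. It accepts a step that reduces $v$, or a step that reduces $f$ and respects a stored bound on $v$. It stops when

$$v(x)\le\epsilon\quad\text{and}\quad\pi(x)\le\epsilon, \tag{1.3}$$

or when

$$v(x)>0\quad\text{and}\quad\|A(x)h(x)\|\le\epsilon\min\{v(x),1\}. \tag{1.4}$$

Test (1.3) describes an approximate Karush-Kuhn-Tucker (KKT) point. Test (1.4) describes an approximate Fritz-John point if $v(x)$ is small, and an approximate infeasible stationary point otherwise. In the analysis of [15], the linear independence constraint qualification (LICQ) is replaced by the inequality

$$\|A(x)h(x)\|\ge\eta\|h(x)\|. \tag{1.5}$$

That analysis requires two parameters to lie below problem-dependent thresholds, and it gives no bound on the number of iterations.

Each of these developments simplified the globalization mechanism, but some stored quantity always remained. We ask whether the $f$-test and the stored bound of [15] can both be removed, so that only a test on $v$ is left.

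The obstacle is that a method which must reduce $v$ at every step can hardly move along curved constraints once $v$ is tiny. Leyffer [14] showed that tying the step length to the infeasibility can indeed cause convergence to a nonstationary point. Our remedy is to *prevent $v$ from decreasing quickly*. We take tangential steps of length proportional to $v$, and we let $v$ decrease by an amount proportional to $v^3$. One second-order correction controls $v$ to exactly this accuracy.

We obtain the following results for an infeasible starting point, under the boundedness and Lipschitz conditions of Assumption 2.3.

1. Either $A(x^k)h(x^k)\to0$ while $v(x^k)$ stays away from zero, or the KKT residual tends to zero along a subsequence. If the iterates satisfy (1.5) with $\eta>0$, the second case occurs with bounded multipliers (Theorem 3.2).

2. Test (1.3) or (1.4) is met within $O(\epsilon^{-2}/\max\{\eta,\epsilon\})$ evaluations, where $\eta=0$ is allowed (Theorem 5.2). When the dimension is unrestricted, this order is optimal among all deterministic first-order methods, including those that use $f$, have unlimited memory and know all the constants (Theorem 5.5).

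3. With Lipschitz continuous second derivatives, Newton steps can be added without introducing memory or values of $f$. Bounded iterates then converge Q-quadratically if two local error bound conditions hold at their accumulation points (Theorem 4.6).

The closest earlier methods known to us are those of Gratton and Toint [12] and Bellavia, Gratton, Morini and Toint [1]. They also avoid evaluating $f$, and they attain the order $\epsilon^{-2}$, but they assume full-rank Jacobians and accumulate past gradients to set the step size. Penalty SQP has the same order under uniform LICQ [7]. The line search for the landing method in [11] stores a penalty parameter.

Without constraint qualifications, Facchinei, Kungurtsev, Lampariello and Scutari [8] obtain $O(\epsilon^{-4})$ for a related stopping test, using a penalty function only in the analysis. Birgin et al. [3] obtain first-order bounds from $O(\epsilon^{-3})$ upward, depending on how the degenerate exit is defined, with a two-phase method that uses $\epsilon$ and target values of $f$. The order $\epsilon^{-2}$ is attainable for a weaker test, in which the KKT residual is scaled by the size of the multipliers [5].

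Several of our ingredients are classical: normalized steps of length about $k^{-1/2}$ [16], stabilized subproblems [18], and the Levenberg–Marquardt analysis under an error bound [19]. What is new is the use of a two-sided test on $v$ as the entire globalization mechanism.

Section 2 states the algorithm and shows that it is well defined. Sections 3 and 4 treat global and local convergence. Section 5 proves the upper and lower complexity bounds.

All norms are Euclidean or spectral, $A^\dagger$ is the pseudoinverse, and $L(x,\lambda)=f(x)+\lambda^Th(x)$. Iteration indices are superscripts on vectors and subscripts on scalars and matrices. Within a single iteration we omit the index and mark the next iterate by $+$.

## 2. The algorithm

**2.1. The subproblem with relaxed linearized constraints.** Let $x$ satisfy $Ah\ne0$, so that $v>0$. Put

$$u=\nabla v(x)=Ah/v,\qquad\sigma=\|u\|,\qquad\bar\sigma=\min\{\sigma,1\},\qquad\bar v=\min\{v,1\}.$$

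The step radius $\rho$ and the intended reduction $\nu$ of the violation are

$$\rho=\bar\sigma\bar v,\qquad\nu=\tfrac14\rho\bar v\min\{\bar\sigma,\bar v\}. \tag{2.1}$$

Since $\rho\le\min\{\bar\sigma,\bar v\}$, we have

$$\tfrac14\rho^2\bar v\le\nu\le\tfrac14\min\{\rho^2,\rho\bar v^2\}. \tag{2.2}$$

Let $\lambda$ minimize $\|g+A\lambda\|^2+\rho^2\|\lambda\|^2$, and define

$$p=g+A\lambda,\qquad\chi=\big(\|p\|^2+\rho^2\|\lambda\|^2\big)^{1/2},\qquad d=-\rho p/\chi, \tag{2.3}$$

with $d=0$ if $\chi=0$. The vector $-p$ solves the stabilized quadratic program

$$\min_s\ g^Ts+\tfrac12\|s\|^2+\frac{1}{2\rho^2}\|A^Ts\|^2.$$

Thus $d$ is found from one positive definite linear system, whatever the rank of $A$.

**Lemma 2.1** *We have $\pi(x)\le\chi$, $\|d\|\le\rho$, $\|A^Td\|\le\rho^2$ and $g^Td=-\rho\chi$.*

*Proof.* The optimality condition for $\lambda$ is $A^Tp=-\rho^2\lambda$. Hence $g^Tp=(p-A\lambda)^Tp=\chi^2$ and $\|A^Tp\|\le\rho\chi$. Also $\pi(x)\le\|p\|\le\chi$. The claims follow from (2.3). □

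**2.2. Statement of the algorithm.** For $\alpha\in(0,1]$ we aim at the level $v-\alpha\nu$. After evaluating $h(x+\alpha d)$, we correct along $u$:

$$x(\alpha)=x+\alpha d+c(\alpha),\qquad c(\alpha)=-\frac{v(x+\alpha d)-v+\alpha\nu}{\sigma^2}\,u. \tag{2.4}$$

The correction may point toward the feasible set or away from it. We call $x+\alpha d$ and $x(\alpha)$ trial points.

**Algorithm 2.2**

**Given** $x^0$ with $h(x^0)\neq0$, set $k:=0$.

**While** $A_kh^k\ne0$:

- **Compute** $\rho_k$, $\nu_k$ and $d^k$ from (2.1) and (2.3).
- **Select** the first $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ for which the point (2.4) satisfies
$$v_k-\tfrac32\alpha_k\nu_k\ \le\ v(x^k(\alpha_k))\ \le\ v_k-\tfrac12\alpha_k\nu_k. \tag{2.5}$$
- **Set** $x^{k+1}=x^k(\alpha_k)$ and $k:=k+1$.

**end (while)**

Only the point $x^k$ passes from one iteration to the next. No tolerance enters the iteration, so a user may stop as soon as (1.3) or (1.4) holds. If the loop ends by itself, it ends at an infeasible stationary point. By (2.2) and (2.5),

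$$v_k/2\le v_{k+1}<v_k. \tag{2.6}$$

All iterates are therefore infeasible and lie in $\mathcal C=\{x:v(x)\le v_0\}$.

**2.3. Well-definedness.** The following assumption is in force for the rest of the paper.

**Assumption 2.3**

*(A) There is a constant $M\ge\max\{3,v_0\}$ such that $g$ and $A$ are bounded by $M$ and $M$-Lipschitz on a convex set $\Omega$ containing the iterates and the trial points.*

*(B) $\Delta=\sup_{\mathcal C}f-\inf_{\mathcal C}f$ is finite.*

The iterates need not be bounded. If $\mathcal C$ is bounded, as in [15], the assumption holds automatically. Indeed, $\|d\|\le1$, and estimate (2.7) below bounds $c(\alpha)$ using only a Lipschitz constant of $A$ on unit balls centered in $\mathcal C$. The trial points then lie in a bounded set.

**Lemma 2.4** *The search in Algorithm 2.2 ends with $\alpha\ge\alpha_{\min}:=1/(80M^4)$. At every trial,*

$$\|c(\alpha)\|\le M\alpha\rho\bar v,\qquad\|x(\alpha)-x\|\le2M\alpha\rho. \tag{2.7}$$

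*Proof.* Write $\hat x=x+\alpha d$ and $c=c(\alpha)$. By Lemma 2.1,

$$\|h(\hat x)-h\|\le\alpha\rho^2+\tfrac12M\alpha^2\rho^2\le(1+\tfrac12M)\alpha\rho^2.$$

Since $\nu\le\rho^2/4$ and $M\ge3$, this gives $\|c\|\le M\alpha\rho^2/\sigma\le M\alpha\rho\bar v$. Both parts of (2.7) follow.

Now suppose that $\alpha\le1/(40M^4)$, and let $z$ lie on the segment from $\hat x$ to $\hat x+c$. Then $\|z-x\|\le2M\alpha\rho$ and

$$\|h(z)-h\|\le M\alpha\rho^2+M\|c\|\le2M^2\alpha\rho\bar v<v.$$

Hence $h(z)\ne0$, and

$$\left\|\frac{h(z)}{v(z)}-\frac hv\right\|\le\frac{2\|h(z)-h\|}{v}\le4M^2\alpha\rho .$$

It follows that $\|\nabla v(z)-u\|\le2M^2\alpha\rho+4M^3\alpha\rho\le5M^3\alpha\rho$.

By (2.4), $v(\hat x)+u^Tc=v-\alpha\nu$. Integrating along the segment and using (2.2), we obtain

$$|v(x(\alpha))-(v-\alpha\nu)|\le5M^4\alpha^2\rho^2\bar v\le20M^4\alpha^2\nu\le\tfrac12\alpha\nu .$$

This is (2.5). The search halves $\alpha$, so it ends with $\alpha\ge1/(80M^4)$. □

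Each iteration thus uses one evaluation of $g$ and $A$, and at most $2+2\log_2(80M^4)$ evaluations of $h$.

## 3. Global convergence

The algorithm never sees $f$. Nevertheless, the next lemma shows that while $\chi$ is large compared with $v$, the quantity $1/v$ can grow only if $f$ decreases. The function underlying our analysis is therefore the inverse barrier $f+\epsilon/(2v)$, which becomes infinite on the feasible set.

**Lemma 3.1** *Every iteration satisfies*

$$f_+-f\le-\alpha\rho(\chi-2M^2\bar v),\qquad\frac1{v_+}-\frac1v\le\alpha\rho. \tag{3.1}$$

*In particular, if $\chi\ge4M^2\bar v$, then*

$$f-f_+\ge\frac\chi2\left(\frac1{v_+}-\frac1v\right). \tag{3.2}$$

*Proof.* Lemma 2.1 and (2.7) give

$$f_+-f\le-\alpha\rho\chi+\tfrac12M\alpha^2\rho^2+M^2\alpha\rho\bar v .$$

As $\rho\le\bar v$, the first inequality in (3.1) follows.

By (2.2) and (2.5), $v-v_+\le\frac38\alpha\rho v^2$. By (2.6), $vv_+\ge v^2/2$. Dividing gives the second inequality. Finally, (3.2) is a combination of the two. □

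**Theorem 3.2** *If Algorithm 2.2 generates an infinite sequence, then exactly one of the following holds.*

*(i) $v_k$ decreases to a positive limit, and $A_kh^k\to0$.*

*(ii) $v_k\to0$, and for infinitely many $k$,*

$$\|\nabla_xL(x^k,\lambda^k)\|\le\chi_k\le4M^2v_k,\qquad\|\lambda^k\|\le4M^2/\bar\sigma_k. \tag{3.3}$$

*If the iterates satisfy (1.5) with some $\eta>0$, then (ii) holds, and every accumulation point of the subsequence in (3.3) is a KKT point.*

*Proof.* By (2.5) and Lemma 2.4, $\sum_k\nu_k<\infty$. If $v_k$ has a positive limit, then (2.1) forces $\sigma_k\to0$, which gives (i).

Let $v_k\to0$, and suppose that $\chi_k>4M^2v_k$ for all large $k$. For these $k$, (3.2) yields

$$f_k-f_{k+1}\ge2M^2\left(\frac{v_k}{v_{k+1}}-1\right)\ge2M^2\log\frac{v_k}{v_{k+1}} .$$

Then $f_k\to-\infty$, contrary to Assumption 2.3 (B). Hence $\chi_k\le4M^2v_k$ for infinitely many $k$, and we may take these to have $v_k\le1$. The bound on $\lambda^k$ follows from $\rho_k\|\lambda^k\|\le\chi_k$.

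Under (1.5), case (i) is impossible and the multipliers in (3.3) are bounded. The last claim follows by passing to the limit. □

The bound on the multipliers matters. For $f=x_1$ and $h=(x_2,x_1x_2)$, inequality (1.5) holds everywhere with $\eta=1$, and $\pi$ vanishes at every infeasible point. Yet this problem has no KKT point.

We say that the *slope condition* holds at $\bar x$ if (1.5) holds in a neighborhood of $\bar x$ for some $\eta>0$. It follows from LICQ, and the example shows that it allows the rank of $A$ to vary. The first two parts of the next lemma are known consequences of such inequalities (see, for example, [17]). We include the short proofs.

**Lemma 3.3** *Let the slope condition hold at a feasible point $\bar x$.*

*(i) For every $x$ near $\bar x$ there is a feasible $z$ with $\|z-x\|\le2v(x)/\eta$.*

*(ii) For every feasible $z$ near $\bar x$, all nonzero singular values of $A(z)$ are at least $\eta$.*

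*(iii) If $x^j\to\bar x$ and $\|\nabla_xL(x^j,y^j)\|+\|y^j\|v(x^j)\to0$ for some vectors $y^j$, then $\bar x$ is a KKT point.*

*Proof.* (i) Let $z$ minimize $v(z)+\frac\eta2\|z-x\|$ over $\Re^n$. Then $\|z-x\|\le2v(x)/\eta$, so $z$ is near $\bar x$. If $v(z)>0$, optimality gives $\|\nabla v(z)\|\le\eta/2$, which contradicts (1.5).

(ii) Let $A(z)^Ta=sb$ and $A(z)b=sa$, with unit vectors $a,b$ and $s>0$. At the point $z+ta$ we have $h=tsb+o(t)$ and $Ah=ts^2a+o(t)$. Thus (1.5) implies $s\ge\eta$.

(iii) Choose $z^j$ for $x^j$ by (i). Then

$$\pi(z^j)\le\|\nabla_xL(x^j,y^j)\|+O\big((1+\|y^j\|)v(x^j)\big)\to0.$$

By (ii), the least-squares multipliers $-A(z^j)^\dagger g(z^j)$ are bounded. Any of their accumulation points is a multiplier at $\bar x$. □

**Theorem 3.4** *Suppose that Algorithm 2.2 generates a bounded infinite sequence and that the slope condition holds at each of its accumulation points. Suppose also that the set of values of $f$ at KKT points has empty interior. Then $f_k$ converges, and every accumulation point is a KKT point.*

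*Proof.* By compactness, $\sigma_k$ is bounded away from zero. So case (ii) of Theorem 3.2 holds, and $\|x^{k+1}-x^k\|\to0$ by (2.7). Since $\rho_k\|\lambda^k\|\le\chi_k$, Lemma 3.3 (iii) shows that the limit of any convergent subsequence with $\chi_k\to0$ is a KKT point.

If $f_k$ does not converge, choose a number $a$ strictly between its lower and upper limits that is not the value of $f$ at a KKT point. There are infinitely many $k$ with $f_k<a\le f_{k+1}$. Along these indices $f_k\to a$, and $\chi_k\to0$ by (3.1). This produces a KKT point with value $a$, a contradiction.

Now suppose that an accumulation point $\bar x$ is not a KKT point. Then there are a ball $B$ centered at $\bar x$ and a number $\gamma>0$ such that $\chi_k\ge2\gamma$ for all large $k$ with $x^k\in B$. For all large such $k$, (3.1) and (2.7) give

$$f_k-f_{k+1}\ge\gamma\alpha_k\rho_k\ge\frac{\gamma}{2M}\|x^{k+1}-x^k\| .$$

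By (3.3), the sequence leaves $B$ infinitely often. It therefore travels infinitely often from the concentric ball of half the radius to the outside of $B$. Each passage lowers $f$ by a fixed amount, which contradicts the convergence of $f_k$. □

## 4. Local analysis

Algorithm 2.2 reduces $v$ slowly on purpose. A large reduction is harmless, however, if the KKT residual at the new point is not much larger than the new violation. For a Newton step this residual can be bounded in advance, so acceptance can still be decided from $v$ alone.

Let $\Phi(x,y)=(\nabla_xL(x,y),h(x))$, and let $J$ be its Jacobian. At the current point $x$, compute

$$y=\arg\min_y\ \|g+Ay\|^2+v\|y\|^2, \tag{4.1}$$

$$s=(s_x,s_y)=\arg\min_s\ \|\Phi+Js\|^2+\|\Phi\|^2\|s\|^2, \tag{4.2}$$

$$\omega=\|\Phi+Js\|+(1+\|y\|)\|s\|^2, \tag{4.3}$$

where $\Phi$ and $J$ are evaluated at $(x,y)$. Formula (4.2) is the Levenberg–Marquardt step of [19] for the KKT system. Since $\Phi\ne0$, we have $\omega>0$. Comparison with $s=0$ in (4.2) gives $\|s\|\le1$.

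**Algorithm 4.1** *(The algorithm with Newton steps)*

**Given** $x^0$ with $h(x^0)\ne0$.

**While** $Ah\ne0$ at the current point $x$:

- **Compute** $y$, $s$ and $\omega$ from (4.1)–(4.3).
- **If**
$$\omega\le v/4\quad\text{and}\quad1+\|y\|\le\sigma\log(1/v), \tag{4.4}$$
examine the trial points $x+s_x$ and $x+s_x+3\omega u/\sigma^2$ in this order. Take as $x^+$ the first one that satisfies
$$\omega\le v(x^+)\le v/2. \tag{4.5}$$
- **If** no point has been accepted, obtain $x^+$ by one iteration of Algorithm 2.2.

**end (while)**

We call an iteration a *Newton iteration* if it ends by (4.5), and *ordinary* otherwise. The multiplier $y$ is recomputed at every point, so this algorithm is also memoryless. Its second trial point reverses the usual remedy for the Maratos effect: a step that lands too close to the feasible set is pushed away from it.

Whenever Algorithm 4.1 is discussed, we add the following to Assumption 2.3.

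**Assumption 4.2** *The functions $f$ and $h$ have locally Lipschitz second derivatives. For every $y$, the matrix $\nabla^2_{xx}L(\cdot,y)$ is $M(1+\|y\|)$-Lipschitz on $\Omega$.*

By (4.4), the new trial points lie within distance 1 of $x$. For such $f$ and $h$, a suitable $M$ therefore exists whenever $\mathcal C$ is bounded.

**Lemma 4.3** *After a Newton iteration, the vector $y^+=y+s_y$ satisfies $1+\|y^+\|\le2M\log(1/v_+)$ and*

$$\|\nabla_xL(x^+,y^+)\|\le M\omega\left(1+\frac{6(1+\|y\|)}\sigma\right)\le6Mv_+\log(e/v_+). \tag{4.6}$$

*Proof.* We have $1+\|y^+\|\le2(1+\|y\|)$ and $\sigma\le M$, so the first claim follows from (4.4).

By Taylor's theorem,

$$\|\nabla_xL(x+s_x,y^+)\|\le\|\Phi+Js\|+\tfrac12M(1+\|y\|)\|s_x\|^2+M\|s_x\|\|s_y\|\le M\omega .$$

Moving to the second trial point changes $\nabla_xL(\cdot,y^+)$ by at most $3M(1+\|y^+\|)\omega/\sigma$. This proves the first inequality in (4.6). The second follows from (4.4) and (4.5). □

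Let $D(x)$ be the distance from $x$ to the set of KKT points. We say that the *stationarity error bound* holds at a KKT point $x^*$ if

$$D(z)=O(\pi(z))\quad\text{for feasible }z\text{ near }x^*. \tag{4.7}$$

This does not require $x^*$ to be isolated. If the slope condition holds at $x^*$, then the set of KKT points is closed near $x^*$, by Lemma 3.3 (iii). In the rest of this section, the constants in $O(\cdot)$ depend only on the problem, $M$ and $x^*$.

**Lemma 4.4** *Let the slope condition hold at a KKT point $x^*$.*

*(i) If $\nabla_{xx}^2L(x^*,\lambda^*)$ is positive definite on the null space of $A(x^*)^T$ for some multiplier $\lambda^*$, then (4.7) holds.*

*(ii) If (4.7) holds, then for all $x$ near $x^*$ and all $y$,*

$$D(x)=O\big(\|\nabla_xL(x,y)\|+(1+\|y\|)v(x)\big), \tag{4.8}$$

$$\operatorname{dist}\big((x,y),\Phi^{-1}(0)\big)=O\big(\|\nabla_xL(x,y)\|+(1+\|y\|)D(x)\big). \tag{4.9}$$

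*Proof.* (i) Let $z=x^*+\delta$ be feasible and near $x^*$. The vector $y=\lambda^*-A(z)^\dagger\nabla_xL(z,\lambda^*)$ attains the minimum defining $\pi(z)$. By Lemma 3.3 (ii), $\|y-\lambda^*\|=O(\|\delta\|)$.

Feasibility implies that $A(x^*)^T\delta$ and $A(z)^T\delta$ are $O(\|\delta\|^2)$. In particular, $\delta$ lies within $O(\|\delta\|^2)$ of the null space of $A(x^*)^T$. Hence, for some $\gamma>0$ and all small $\delta$,

$$\|\delta\|\pi(z)\ge\delta^T\nabla_xL(z,y)=\delta^T\nabla^2_{xx}L(x^*,\lambda^*)\delta+O(\|\delta\|^3)\ge\gamma\|\delta\|^2 .$$

(ii) Take $z$ from Lemma 3.3 (i). Then $\pi(z)\le\|\nabla_xL(x,y)\|+O((1+\|y\|)v(x))$, and (4.8) follows from (4.7).

Next let $\bar x$ be a KKT point nearest to $x$. The vector $\nabla_xL(\bar x,y)$ lies in the range of $A(\bar x)$. So $\bar y=y-A(\bar x)^\dagger\nabla_xL(\bar x,y)$ is a multiplier at $\bar x$. By Lemma 3.3 (ii),

$$\eta\|\bar y-y\|\le\|\nabla_xL(\bar x,y)\|\le\|\nabla_xL(x,y)\|+O\big((1+\|y\|)D(x)\big),$$

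which proves (4.9). □

**Lemma 4.5** *Let the slope condition and (4.7) hold at a KKT point $x^*$. There are a neighborhood $U$ of $x^*$ and a constant $K$ with the following property. If an iterate $x\in U$ satisfies $D(x)\le v^{3/4}$, then the iteration at $x$ is a Newton iteration, and*

$$\|x^+-x\|\le KD(x),\qquad D(x^+)\le K\min\{D(x)^2,v_+\}. \tag{4.10}$$

*Proof.* Write $D=D(x)$, and note that $v=O(D)$. Let $\bar x$ be a nearest KKT point. By Lemma 3.3 (ii), its least-norm multiplier has the form $\bar\lambda=A(\bar x)^Tq$, where $\bar\lambda$ and $q$ are $O(1)$.

Comparing $y$ with $\bar\lambda$ in (4.1) gives $v\|y\|^2\le O(D^2)+v\|\bar\lambda\|^2$. Since $D^2\le v^{3/2}$, we get $\|y\|=O(1)$. Moreover $g=-AA^Tq+O(D)$, so

$$\|g+Ay\|=\|v(AA^T+vI)^{-1}g\|\le v\|q\|+O(D).$$

Thus $\|\Phi\|=O(D)$.

By (4.8) and (4.9), there is a vector $s^*=O(\|\Phi\|)$ such that $\Phi$ vanishes at $(x,y)+s^*$. Then $\|\Phi+Js^*\|=O(\|\Phi\|^2)$. Comparing $s$ with $s^*$ in (4.2) gives $\|s\|=O(\|\Phi\|)$ and $\|\Phi+Js\|=O(\|\Phi\|^2)$. Therefore

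$$\|s\|=O(D),\qquad\omega=O(D^2)=O(v^{3/2}). \tag{4.11}$$

Since $\sigma\ge\eta$, condition (4.4) holds if $U$ is small.

Put $c=3\omega u/\sigma^2$, so that $\|c\|=O(\omega)$. We have

$$v(x+s_x)\le\|h+A^Ts_x\|+O(\|s\|^2)=O(\omega).$$

Both trial points thus have violation $O(\omega)$, which is below $v/2$ for small $U$.

If the first trial point is rejected, then $v(x+s_x)<\omega$. Since $\|A^Tc\|\ge h^TA^Tc/v=u^Tc=3\omega$, we then have, for small $U$,

$$v(x+s_x+c)\ge3\omega-\omega-O\big((\|s\|+\|c\|)\|c\|\big)\ge\omega .$$

So one of the two points is accepted.

Finally, (4.8) and the first inequality in (4.6) give $D(x^+)=O(\omega)$. Together with (4.11) and $\omega\le v_+$, this proves (4.10). □

**Theorem 4.6** *Suppose that Algorithm 4.1 generates a bounded infinite sequence. Suppose that the slope condition holds at every accumulation point, and that (4.7) holds at every accumulation point that is a KKT point. Then all iterations from some index on are Newton iterations, and $x^k$ converges Q-quadratically to a KKT point.*

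*Proof.* By compactness, $\sigma_k$ is bounded away from zero. An iteration of either kind reduces $v_k$ by at least $\alpha_{\min}\nu_k/2$, so $v_k\to0$.

There are infinitely many indices $k$, with vectors $\tilde y^k$, such that

$$\|\nabla_xL(x^k,\tilde y^k)\|+(1+\|\tilde y^k\|)v_k=O\big(v_k\log(1/v_k)\big). \tag{4.12}$$

If there are infinitely many Newton iterations, this follows from Lemma 4.3. Otherwise the tail of the sequence is a run of Algorithm 2.2, and it follows from (3.3).

Pass to a subsequence of these indices along which $x^k\to x^*$. By Lemma 3.3 (iii), $x^*$ is a KKT point. By (4.8) and (4.12), $D(x^k)\le v_k^{3/4}$ for all large $k$ in the subsequence.

Take $U$ and $K$ from Lemma 4.5. Fix such an index $j$, so large that $KD(x^j)\le\frac12$, $Kv_j^{1/4}\le1$, and the closed ball of radius $2KD(x^j)$ about $x^j$ lies in $U$. Induction using (4.10) shows that, for every $k\ge j$, the point $x^k$ lies in this ball and

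$$D(x^k)\le v_k^{3/4},\qquad D(x^{k+1})\le KD(x^k)^2\le\tfrac12D(x^k).$$

Hence all these iterations are Newton iterations. The sequence converges to a KKT point $x^\infty$, with $\|x^k-x^\infty\|\le2KD(x^k)$. Consequently

$$\|x^{k+1}-x^\infty\|\le2K^2D(x^k)^2\le2K^2\|x^k-x^\infty\|^2 .$$

□

## 5. Worst-case complexity

**5.1. Upper bounds.** Let $\epsilon\in(0,1]$. We first show that $v_k$ cannot fall much below $\epsilon$ before an approximate KKT point appears. We then count the iterations needed to reach that level.

**Lemma 5.1** *If none of the iterates $x^0,\dots,x^N$ of Algorithm 2.2 satisfies (1.3), then $v_N\ge w$, where*

$$\frac1w=\frac1{v_0}+\frac{8M^2+2\Delta}{\epsilon}. \tag{5.1}$$

*Proof.* Put $\zeta=\epsilon/(4M^2)$. If $v_N>\zeta$, there is nothing to prove. Otherwise let $j$ be the first index with $v_j\le\zeta$. By (2.6), $1/v_j\le\max\{1/v_0,2/\zeta\}$.

For $j\le k<N$ we have $v_k\le\epsilon$, so the failure of (1.3) gives

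$$\chi_k\ge\pi(x^k)>\epsilon\ge4M^2v_k .$$

Summing (3.2) over these $k$ yields $1/v_N-1/v_j\le2\Delta/\epsilon$. □

**Theorem 5.2** *Let the iterates of Algorithm 2.2 satisfy (1.5) with some $\eta\in[0,1]$; the value $\eta=0$ is always admissible. If none of $x^0,\dots,x^N$ satisfies (1.3) or (1.4), then*

$$N\le\frac{640M^4}{\max\{\eta,\epsilon/M\}}\left(\frac1{v_0}+\frac{8M^2+2\Delta}{\epsilon}\right)^2. \tag{5.2}$$

*Thus, for fixed $M$, $\Delta$ and $v_0$, the stopping test is met after $O(\epsilon^{-2}/\max\{\eta,\epsilon\})$ evaluations of $g$, $h$ and $A$.*

*Proof.* Put $\kappa=\max\{\eta,\epsilon/M\}\le1$. Since $v_k\le M$, the failure of (1.4) gives $\sigma_k>\epsilon/M$. Hence $\bar\sigma_k\ge\kappa$, and $\nu_k\ge\psi(v_k)$, where

$$\psi(t)=\tfrac14\kappa\,\min\{t,1\}^2\min\{\kappa,t\}.$$

The function $\psi$ is nondecreasing, and $v_k-v_{k+1}\ge\frac12\alpha_{\min}\psi(v_k)$. Therefore

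$$\int_{v_{k+1}}^{v_k}\frac{dt}{\psi(t)}\ge\frac{\alpha_{\min}}2,\qquad k=0,\dots,N-1 .$$

Summing and applying Lemma 5.1, we get

$$\frac{N\alpha_{\min}}2\le\int_w^1\left(\frac4{\kappa t^3}+\frac4{\kappa^2t^2}\right)dt+\frac{4M}{\kappa^2}\le\frac2{\kappa w^2}+\frac4{\kappa^2w}+\frac{4M}{\kappa^2}.$$

By (5.1), $8Mw\le\kappa$. Each of the last two terms is therefore at most $1/(\kappa w^2)$. Hence $N\le8/(\alpha_{\min}\kappa w^2)$, which is (5.2). Lemma 2.4 bounds the number of evaluations per iteration. □

**Corollary 5.3** *Under Assumptions 2.3 and 4.2, let the iterates of Algorithm 4.1 satisfy (1.5) with some $\eta\in[0,1]$. For fixed $M$, $\Delta$ and $v_0$, test (1.3) or (1.4) is met within $O\big(\epsilon^{-2}\log^2(e/\epsilon)/\max\{\eta,\epsilon\}\big)$ iterations.*

*Proof.* Let $\zeta$ be the largest number in $(0,\epsilon/(4M^2)]$ with $6M\zeta\log(e/\zeta)\le\epsilon$. Then $1/\zeta=O(\epsilon^{-1}\log(e/\epsilon))$. By (4.6), a Newton iteration that ends with $v_+\le\zeta$ produces a point satisfying (1.3).

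Suppose that $x^0,\dots,x^N$ fail both tests. Among the first $N$ iterations, each one that ends with $v_+\le\zeta$ is then ordinary. The proof of Lemma 5.1, with this $\zeta$, gives $v_N\ge w$ for

$$1/w=1/v_0+2/\zeta+2\Delta/\epsilon .$$

A Newton iteration reduces $v$ by at least $v/2\ge\nu$. The count in the proof of Theorem 5.2 therefore applies with this $w$. □

**5.2. A matching lower bound.** By a deterministic first-order method we mean any rule that chooses each evaluation point from the function values and first derivatives at the previous ones. The output counts as an evaluation point. We use the following result of Carmon, Duchi, Hinder and Sidford.

**Lemma 5.4** ([4, Proposition 1 and Lemmas 1–3]) *There is an absolute constant $\ell$ with the following property. For every integer $T\ge1$ and every deterministic first-order method for unconstrained problems, there is a smooth function $F_T$, in a dimension depending on $T$, such that $|F_T|\le12T$, $\nabla F_T$ is $\ell$-Lipschitz, and $\|\nabla F_T\|>1$ at the first $T$ points evaluated by the method.*

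The two-sided bound on $F_T$ holds because the function in [4] is a sum of $T$ terms, each of modulus less than $e\sqrt{2\pi e}<12$.

**Theorem 5.5** *Let $0<\epsilon\le\frac12$ and $\eta\in[0,1]$, and put $\theta=\max\{\eta,2\epsilon\}$. For every deterministic first-order method there are a problem (1.1)–(1.2) with $m=1$ and a starting point such that:*

*(i) Assumption 2.3 holds with $\Omega=\Re^n$, $M=7$ and $\Delta\le18$, and $v_0\ge3/2$;*

*(ii) inequality (1.5) holds on $\Re^n$;*

*(iii) none of the first $\lfloor1/(48\ell\theta\epsilon^2)\rfloor$ evaluation points satisfies (1.3) or (1.4).*

*The dimension $n$ depends on $\epsilon$ and $\eta$.*

*Proof.* Let $T$ be the integer in (iii). If $T\ge1$, put

$$F(z)=4\ell\theta\epsilon^2\,F_T\big(z/(2\ell\theta\epsilon)\big),$$

where $F_T$ is chosen below. If $T=0$, put $F=0$. Then $|F|\le1$, and $\nabla F$ is $(1/\theta)$-Lipschitz. Consequently $\|\nabla F\|^2\le(2/\theta)(F-\inf F)\le4/\theta$.

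Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,\max\{|t|-2,0\}\}$. For $x=(z,t)$ set

$$f(x)=t,\qquad h(x)=\theta\,(t-F(z))+\varphi(t),\qquad x^0=(0,4).$$

An evaluation of this problem can be computed from one evaluation of $F_T$ and $\nabla F_T$. The given method thus induces a method for $F_T$, and we choose $F_T$ by Lemma 5.4. Then $\|\nabla F(z)\|>2\epsilon$ at the first $T$ evaluation points.

The gradient $\nabla h=(-\theta\nabla F,\ \theta+\varphi')$ is 1-Lipschitz, and $\theta\le\|\nabla h\|\le3$. Also $3/2\le v_0\le13/2$. For $|t|\ge3$ we have $|h|\ge|t|-5/2$, so $|t|\le9$ on $\mathcal C$. This proves (i) and (ii). Since $\theta>\epsilon$, test (1.4) holds nowhere.

Consider one of the first $T$ evaluation points, and suppose that $|h|\le\epsilon$ there. Then $|t|\le2$, because $|h|>\theta$ otherwise. Hence $\nabla h=\theta(-\nabla F,1)$ and $g=(0,1)$, so that

$$\pi(x)=\frac{\|\nabla F(z)\|}{\sqrt{1+\|\nabla F(z)\|^2}}>\frac{2\epsilon}{\sqrt{1+4\epsilon^2}}>\epsilon .$$

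Thus (1.3) fails as well. □

**5.3. Scope of the results.** Theorems 5.2 and 5.5 show that giving up objective values and all memory costs nothing in the order of the worst-case bound. The order is $\epsilon^{-2}$ under uniform LICQ and $\epsilon^{-3}$ without any constraint qualification. We claim optimality only in $\epsilon$ and $\eta$, and only for the unscaled test (1.3)–(1.4).

The bound (5.2) deteriorates as $v_0\to0$, and feasible starting points are excluded. One can always append a variable $t$ with the constraint $t=0$ and start from $t=1$, but that variable then serves as one stored number.

Algorithm 2.2 is sublinear on every problem, since (2.6) and (3.1) imply $v_k\ge(v_0^{-2}+3k)^{-1/2}$. Fast final convergence comes from the Newton steps of Algorithm 4.1. All the results concern first-order stationarity, and the practical performance of the two algorithms has not been tested.
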